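# What Additional Mobility Layers Can Do to an SIS Endemic State

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-layer SIS model of Abhishek and Srivastava, several classes of individuals share a set of patches and travel according to different Markov chains. We ask which endemic states require more than one layer. We fix the patch populations and positive, class-independent infection and recovery rates, and let the mobility graphs and transition rates vary freely. Up to closure, we characterize the patch-level endemic states attainable with one layer and with arbitrarily many. We then compare the extremes of these two sets. Additional layers cannot raise the largest attainable incidence, which we compute explicitly. They can lower the smallest attainable incidence by a factor of at most $4/3$. They can raise the largest attainable prevalence by a factor of at most $2$, and can lower the smallest attainable prevalence by an unbounded factor. The bounds hold for any number of patches and layers, and are sharp already for three patches and two layers.

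## I. Introduction

People who live in the same place often travel in very different ways. Abhishek and Srivastava [1] describe this by an SIS patch model in which each class of individuals follows its own continuous-time Markov chain, called a layer. They show that every nonzero initial infection leads to the same equilibrium. In one of their simulations [1, Fig. 2], the stationary population is held fixed while the layer graphs are changed, and the endemic equilibrium moves.

This paper determines how far it can move, and how much of that freedom is due to having several layers. The classes are epidemiologically identical and differ only in how they travel. One might therefore expect that some single layer could reproduce any patch-level outcome. This is true for two patches and false for three.

For one layer, the threshold theory of SIS patch models is well developed [3], [4]. The closest work on the size of the endemic state is by Gao [5] and Gao and Lou [6]. They study the total infection size as the dispersal rate on a given network varies, with complete classifications for two patches. The corresponding question for logistic patch models is studied in [7], and biomass is optimized over resource allocations on stream networks in [8]. Here the network itself ranges over all possibilities, for any number of patches.

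Models with several mobility patterns appear in [9], [10]. Gao [11] finds that ignoring differences in travel frequency tends to underestimate infection risk. Wang and Yang [12] show that pooling layers hides the routes of invasion. The extension [2] of [1] treats layers that are not strongly connected, as well as optimal intervention. To our knowledge, the set of attainable endemic states has not been determined before. Our comparison is with the best possible single layer, rather than with a particular aggregation of given layers.

Our characterization has an analogue in information design. Rayo and Segal [13] show that optimal disclosure generically pools at most two prospects at a time, and Doval and Smolin [14] describe the profiles of expected payoffs that disclosure can produce. The reduction to two-patch classes in Theorem 1 is modeled on that pairwise pooling. No result of these papers is used in the proofs.

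We make three contributions. First, we characterize the closures of the sets of attainable endemic states. Second, we compute the largest attainable incidence. Third, we find the sharp factors by which additional layers can extend the range of the incidence and of the prevalence, at fixed patch populations and class-independent rates:

| | largest value raised by a factor of at most | smallest value lowered by a factor of at most |
|---|---|---|
| incidence | $1$ | $4/3$ |
| prevalence | $2$ | unbounded |

Section II sets up the problem, and Section III proves the characterization and states the bounds. Section IV gives the examples that establish sharpness, and Section V concludes. The proof of the bound $4/3$ is in the Appendix.

*Mathematical notation:* Vector inequalities are entrywise, and $u\gg0$ means that every entry of $u$ is positive. We write $s_+=\max\{s,0\}$.

## II. SIS Model under Multi-layer Mobility with a Fixed Census

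Fix $n\ge2$ patches, infection rates $\beta_i>0$, recovery rates $\delta_i>0$ and a vector $\pi\gg0$ of patch populations, called the *census*. An *$m$-layer network* consists of irreducible generators $Q^\alpha=(q^\alpha_{ij})$ and populations $x^\alpha\gg0$, for $\alpha=1,\dots,m$, such that
$$(Q^\alpha)^\top x^\alpha=0,\qquad \sum_\alpha x^\alpha=\pi .$$
The flows $J^\alpha_{ij}=x^\alpha_iq^\alpha_{ij}$, $i\ne j$, are *balanced*: in each layer, the flow out of any set of patches equals the flow into it.

At these stationary populations, the model of [1] for the infected fractions is
$$\dot p^\alpha_i=G^\alpha_i(p):=\beta_i\bar p_i(1-p^\alpha_i)-\delta_ip^\alpha_i+\frac1{x_i^\alpha}\sum_{j\ne i}J^\alpha_{ji}(p^\alpha_j-p^\alpha_i),\tag{1}$$
where $\bar p_i=\sum_\alpha x^\alpha_ip^\alpha_i/\pi_i$. The Jacobian of $G$ at $0$ is an irreducible Metzler matrix. Let $\mu$ be its spectral abscissa.

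**Proposition 1 (*Equilibria*, [1, Theorem 1]).** The cube $[0,1]^{nm}$ is forward invariant under (1). If $\mu\le0$, all solutions in it converge to $p^*=0$. If $\mu>0$, all nonzero solutions in it converge to an equilibrium $p^*\gg0$.

The system is cooperative on the cube. A solution is therefore nondecreasing if $G\ge0$ initially, and nonincreasing if $G\le0$ initially [15, Ch. 3]. For $w\in(0,1)^{nm}$, this gives
$$G(w)\ge0\ \Rightarrow\ p^*\ge w,\qquad G(w)\le0\ \Rightarrow\ p^*\le w.\tag{2}$$

The *profile* of a network is the vector $u=\bar p^{\,*}\in\mathbb R^n$. Let $\mathcal A_m$ be the closure of the set of profiles of $m$-layer networks, and let $\mathcal A$ be the closure of $\bigcup_m\mathcal A_m$. Taking closures admits limits such as very fast travel, or a class that is absent from a patch. Splitting a class into two identical halves shows that $\mathcal A_m\subset\mathcal A_{m+1}$.

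Define
$$b_i=\pi_i\beta_i,\qquad d_i=\pi_i\delta_i,\qquad R_i=b_i/d_i,\qquad K_i=1-1/R_i,$$
$$g_i(s)=b_is(1-s)-d_is=b_is(K_i-s).$$
Evaluating (1) at a largest entry of $p^*$ shows that all entries are at most $\max_i(K_i)_+<1$. Hence $\mathcal A$ is a compact subset of $[0,1)^n$, and the profile of any network is either $0$ or lies in $(0,1)^n$.

The *prevalence* and the *incidence* of $u$ are
$$\operatorname{Prev}(u)=\sum_i\pi_iu_i,\qquad \operatorname{Inc}(u)=\sum_id_iu_i .$$
The first is the number of infected individuals. The second is the number of recoveries per unit time, which at equilibrium equals the number of new infections per unit time.

## III. Analysis of the Attainable Endemic States

Fix $u\in(0,1)^n$. Call patch $i$ a *source* if $g_i(u_i)>0$ and a *sink* if $g_i(u_i)<0$. Put
$$\theta_i=\frac{b_iu_i}{b_iu_i+d_i},\qquad r_i(y)=b_iu_i(1-y)-d_iy=b_iu_i\Big(1-\frac y{\theta_i}\Big).$$
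Thus $\theta_i$ is the infected fraction of a group that never leaves patch $i$, and $r_i(u_i)=g_i(u_i)$.

A *commuting plan* for $u$ is a set of source–sink pairs $e=(i,j)$, each with a *flux* $\phi_e>0$ and a *level* $y_e\in(\theta_j,\theta_i)$, such that every patch $l$ satisfies
$$\sum_{e\ni l}\phi_e=|g_l(u_l)|,\qquad \sum_{e\ni l}\frac{\phi_e}{|r_l(y_e)|}\le1.\tag{3}$$
The pair $e$ represents a class that commutes rapidly between its two patches and has infected fraction $y_e$. Its *load* $\phi_e/|r_l(y_e)|$ is the share of patch $l$ that it occupies.

**Theorem 1 (*Attainable profiles*).** For the model of Section II, the following hold.

(i) A vector $u\in(0,1)^n$ lies in $\mathcal A_1$ if and only if
$$\sum_ig_i(u_i)=0\quad\text{and}\quad\sum_{i:\,u_i>t}g_i(u_i)\ge0\ \text{ for all }t.\tag{4}$$

(ii) A vector $u\in(0,1)^n$ lies in $\mathcal A$ if and only if it has a commuting plan.

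(iii) The conditions $0\in\mathcal A$, $0\in\mathcal A_1$ and $\sum_ib_i\le\sum_id_i$ are equivalent.

(iv) $\mathcal A=\mathcal A_m$ for $m=\lfloor n^2/4\rfloor+1$. If $n=2$, then $\mathcal A=\mathcal A_1$.

The proof uses two lemmas. The first builds networks from prescribed infected fractions.

**Lemma 1 (*Realization*).** Let $z^1,\dots,z^m\ge0$ sum to $\pi$, and let $w\in(0,1)^{nm}$. Put
$$\bar w_i=\sum_\alpha z_i^\alpha w_i^\alpha/\pi_i,\qquad h^\alpha_i=z^\alpha_i\big[\beta_i\bar w_i(1-w^\alpha_i)-\delta_iw^\alpha_i\big].$$

(a) If $\sum_{i:\,w^\alpha_i>t}h^\alpha_i\ge0$ for all $\alpha,t$, then some $u\in\mathcal A_m$ satisfies $u\ge\bar w$.

(b) If $\sum_{i:\,w^\alpha_i\le t}h^\alpha_i\le0$ for all $\alpha,t$, then some $u\in\mathcal A_m$ satisfies $u\le\bar w$.

(c) If both hypotheses hold, then $\bar w\in\mathcal A_m$.

*Proof.* Where $z^\alpha_i=0$, reset $w_i^\alpha\in(0,1)$ so that the square bracket vanishes. This affects neither $\bar w$ nor the hypotheses.

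Fix a layer and drop its superscript. For this layer, number the patches so that $w_k$ is nonincreasing, with ties in nonincreasing order of $h_k$. For $0\le k\le n$, let $\Phi_k=\sum_{l\le k}h_l$ in case (a), and $\Phi_k=-\sum_{l>k}h_l$ in case (b). The two definitions agree in case (c). By hypothesis, $\Phi_k\ge0$ at the ends of every block of ties. Within a block, $\Phi_k$ is concave in $k$. Hence $\Phi_k\ge0$ for all $k$.

For small $\eta>0$, set
$$x_k=(1-\eta)z_k+\frac{\eta\pi_k}m,\qquad v_k=w_k-k\eta,\qquad J_{k,k+1}=J_{k+1,k}=\frac{\Phi_k+\eta^2}{v_k-v_{k+1}},$$
with all other flows zero. The rates $J_{kl}/x_k$ define an irreducible reversible chain on a line graph, with stationary vector $x$. Doing this for every layer gives a network with census $\pi$.

At $v$, the sum in the mobility term of (1) at patch $k$ equals
$$-h_k-\Phi_0\mathbf 1_{k=1}+\Phi_n\mathbf 1_{k=n}+O(\eta^2).$$
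The infection and recovery terms together equal $h_k/x_k+O(\eta)$, whether or not $z_k=0$. Since $x_k\ge\eta\pi_k/m$, we obtain $G(v)\ge-O(\eta)$ in case (a) and $G(v)\le O(\eta)$ in case (b).

Finally,
$$G^\alpha_i(sv)=sG_i^\alpha(v)+s(1-s)\beta_i\bar v_iv_i^\alpha .$$
For small $\eta$, (2) therefore gives $p^*\ge(1-\sqrt\eta)v$ in case (a) and $p^*\le(1+\sqrt\eta)v$ in case (b). Both hold in case (c). Let $\eta\to0$ along a sequence on which the profiles converge. ∎

**Lemma 2 (*Balance inequalities*).** Every $u\in\mathcal A$ satisfies
$$\sum_ig_i(u_i)=0,\qquad \sum_ib_iu_i\ge\sum_i(b_i-d_i),\qquad \sum_i\frac{g_i(u_i)}{1-u_i}\ge0.\tag{5}$$

*Proof.* By continuity, we may assume that $u$ is the profile of a network, with equilibrium $p$. Summing $x^\alpha_iG^\alpha_i(p)=0$ gives the first relation. For any $\xi\gg0$, balance of the flows gives
$$\sum_{i\ne j}J^\alpha_{ji}(\xi_j/\xi_i-1)\ge\sum_{i\ne j}J^\alpha_{ji}(\log\xi_j-\log\xi_i)=0.\tag{6}$$

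Suppose $p\gg0$. Multiply $G_i^\alpha(p)=0$ by $x_i^\alpha/p_i^\alpha$ and sum. By (6) and Jensen's inequality,
$$0\ge\sum_{i,\alpha}x_i^\alpha\Big(\frac{\beta_iu_i}{p_i^\alpha}-\beta_iu_i-\delta_i\Big)\ge\sum_i(b_i-b_iu_i-d_i).$$
Multiplying instead by $x_i^\alpha/(1-p_i^\alpha)$ and using (6) with $\xi_i=1-p_i^\alpha$ gives
$$0\le\sum_{i,\alpha}x_i^\alpha\Big(\beta_iu_i-\frac{\delta_ip_i^\alpha}{1-p_i^\alpha}\Big)\le\sum_i\frac{g_i(u_i)}{1-u_i}.$$

If $p=0$, only the second relation needs proof. Let $\xi\gg0$ be a Perron vector of the Jacobian at $0$, with eigenvalue $\mu\le0$. Multiply the eigenvalue equation by $x^\alpha_i/\xi^\alpha_i$ and sum. The same two inequalities give $0\ge\sum_i(b_i-d_i)$. ∎

*Proof of Theorem 1.*

**Necessity in (i).** Consider any network with equilibrium $p\gg0$ and profile $u$. Put $h_i^\alpha=(x_i^\alpha/\pi_i)\,r_i(p_i^\alpha)$. By (1) and balance,
$$h^\alpha_i=\sum_{j\ne i}(J^\alpha_{ij}p^\alpha_i-J^\alpha_{ji}p^\alpha_j).$$
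Thus $\sum_ih^\alpha_i=0$. For $U=\{i:p_i^\alpha>t\}$, we also have
$$\sum_{i\in U}h^\alpha_i=\sum_{i\in U,\,j\notin U}(J^\alpha_{ij}p^\alpha_i-J^\alpha_{ji}p^\alpha_j)\ge t\sum_{i\in U,\,j\notin U}(J^\alpha_{ij}-J^\alpha_{ji})=0.\tag{7}$$
For $m=1$, this is (4). The inequality passes to a limit profile $u$ whenever $t\notin\{u_1,\dots,u_n\}$, and such values of $t$ give all the level sets.

**Necessity in (ii).** In layer $\alpha$, visit the patches in decreasing order of $p^\alpha_i$, taking those with positive $h_i^\alpha$ first among ties. By (7), each negative $h_j^\alpha$ can be covered by unused portions of earlier positive terms, and nothing is left at the end. This produces finitely many *transfers* $(i,j,\phi,y)$ of amount $\phi>0$ from $i$ to $j$, with
$$\theta_j<p_j^\alpha\le y:=p_i^\alpha<\theta_i .$$

At either endpoint $l$, we have $|r_l(y)|\ge|r_l(p_l^\alpha)|$. So the loads $\phi/|r_l(y)|$ that layer $\alpha$ places on $l$ total at most $x_l^\alpha/\pi_l$. Over all layers, the load on $l$ is at most $1$, and its net outgoing amount is $\sum_\alpha h_l^\alpha=g_l(u_l)$.

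Suppose $l$ has both an incoming transfer $(i,l,\phi,y)$ and an outgoing transfer $(l,j,\phi',y')$. Reduce both amounts by $\min\{\phi,\phi'\}$, and add a transfer of that amount from $i$ to $j$ at level $y$. Net amounts are unchanged. Since $y>\theta_l>y'>\theta_j$, no patch's total load increases. The number of transfers at $l$ falls, and no patch acquires a direction of transfer that it did not already have. Treating the patches in turn, we reach a family in which every transfer runs from a source to a sink.

Now merge transfers with the same endpoints, adding their amounts and taking the amount-weighted mean of their levels. The function $1/|r_l|$ is convex on each side of $\theta_l$, so no load increases. The result is a commuting plan.

If profiles of networks converge to $u\in(0,1)^n$, pass to a subsequence on which the set of pairs is fixed and all fluxes and levels converge. Discard the pairs whose flux tends to zero. For the others, $|r_l(y_e)|\ge\phi_e$ keeps the levels away from $\theta_l$. The limit is a commuting plan for $u$.

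**Sufficiency in (i) and (ii).** For (i), apply Lemma 1(c) with $m=1$ and $w=u$.

For (ii), give each pair $e$ a class with $w^e\equiv y_e$. Let $z^e_l=\pi_l\phi_e/|r_l(y_e)|$ at its two endpoints, and $z_l^e=0$ elsewhere. Put the remaining population in one more class, with $w_l=\theta_l$. By (3),
$$\sum_\alpha(z_l^\alpha/\pi_l)\,r_l(w_l^\alpha)=r_l(u_l).$$
Since $r_l$ is affine and injective, $\bar w=u$. In class $e$, the nonzero terms $h_l^e$ are $\phi_e$ and $-\phi_e$, at the same level. In the last class all terms vanish. So Lemma 1(c) applies.

**Statements (iii) and (iv).** If $0\in\mathcal A$, then $\sum b_i\le\sum d_i$ by (5). Conversely, under this inequality Lemma 1(b) applies with $m=1$ and any constant $w\in(0,1)$. Hence $0\in\mathcal A_1$.

There are at most $\lfloor n^2/4\rfloor$ source–sink pairs. Together with (iii), the construction above puts the profile of every network in $\mathcal A_{\lfloor n^2/4\rfloor+1}$, which is closed.

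Finally, let $n=2$ and let $u\gg0$ be a profile, with $g_1(u_1)=-g_2(u_2)\ge0$. The second relation in (5) reads $\sum_ig_i(u_i)/u_i\le0$. So either both terms vanish or $u_1\ge u_2$. In both cases (4) holds. ∎

The comparison theorems use the following consequence of (3).

**Lemma 3 (*Harmonic estimates*).** In a commuting plan, put $a_e=\phi_e/y_e$. Every sink $j$ and every source $i$ satisfy
$$\sum_{e\ni j}a_e\le\frac{|g_j(u_j)|}{u_j},\tag{8}$$
$$\sum_{e\ni i}a_e\ge\frac{g_i(u_i)}{u_i}+\sum_{e\ni i}a_e\frac{(y_e/u_i-1)^2}{1-y_e/\theta_i}.\tag{9}$$

*Proof.* For a patch $l$, let the random variable $Y$ equal $y_e$ with probability $\phi_e/|r_l(y_e)|$ for each $e\ni l$, and $\theta_l$ otherwise. By (3), $\mathbb E\,r_l(Y)=r_l(u_l)$, so $\mathbb EY=u_l$. Consequently,
$$\mathbb E\frac{r_l(Y)}Y=\frac{g_l(u_l)}{u_l}+b_lu_l\,\mathbb E\frac{(Y/u_l-1)^2}Y .$$
The left side is $\sum a_e$ at a source and $-\sum a_e$ at a sink. Dropping the last term gives (8). Dropping only its part at $Y=\theta_l$ gives (9). ∎

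**Theorem 2 (*Prevalence*).** For the model of Section II, the following hold.

(i) For every $u\in\mathcal A$ there is $u'\in\mathcal A_1$ with $u'\ge u/2$. In particular,
$$\max_{\mathcal A}\operatorname{Prev}\le2\max_{\mathcal A_1}\operatorname{Prev}.$$

(ii) The constant $2$ cannot be reduced, even for three patches and two layers.

(iii) For three patches, the ratio $\min_{\mathcal A_1}\operatorname{Prev}\big/\min_{\mathcal A_2}\operatorname{Prev}$ can be arbitrarily large, with both minima positive.

*Proof.* Statements (ii) and (iii) are proved in Examples 2 and 3 of Section IV. For (i), by compactness we may assume that $u$ is the profile of a network. The case $u=0$ is trivial, so let $u\gg0$ and take a commuting plan. Define
$$w_i=\begin{cases}\max\{u_i,K_i/2\}&\text{at a source},\\ u_i/2&\text{at a sink},\\ u_i&\text{otherwise}.\end{cases}$$
At a source, $g_i(w_i)\ge g_i(u_i)$, because $g_i$ is largest at $K_i/2$. Also,
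$$\frac1{\theta_i}=1+\frac{1-K_i}{u_i}\ge1+\frac{1-K_i}{w_i}\ge\frac1{w_i}-1.\tag{10}$$

Call a pair $e=(i,j)$ *downhill* if $w_i\ge w_j$. By (10), a pair that is not downhill has $1/y_e>2/u_j-1$. Every pair has $1/y_e>1$. Let $\sigma$ be the fraction of the flux into the sink $j$ that is not downhill. Then (8) gives
$$\frac1{u_j}\ge\sigma\Big(\frac2{u_j}-1\Big)+(1-\sigma).$$
Since $u_j<1$, this says that $\sigma\le1/2$. By concavity of $g_j$,
$$g_j(w_j)\ge\tfrac12g_j(u_j)\ge-\sum_{e\ni j\text{ downhill}}\phi_e .$$

For any set $U=\{l:w_l>t\}$, it follows that
$$\sum_{l\in U}g_l(w_l)\ge\sum_{e=(i,j)\text{ downhill}}\phi_e\,(\mathbf 1_{i\in U}-\mathbf 1_{j\in U})\ge0 .$$
Lemma 1(a) with $m=1$ now gives $u'\ge w\ge u/2$. ∎

**Theorem 3 (*Incidence*).** For the model of Section II, let $\bar R=\sum_ib_i/\sum_id_i$. The following hold.

(i) $\max_{\mathcal A}\operatorname{Inc}=\max_{\mathcal A_1}\operatorname{Inc}$. This value is $0$ if all $R_i\le1$. Otherwise it is attained at
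$$w_i=\begin{cases}1-1/\bar R,&\text{if }\bar R\ge2,\\[2pt] \tfrac12(1-c/R_i)_+,&\text{if }\bar R<2,\end{cases}\tag{11}$$
where $c$ is the unique root in $(0,1)$ of $\sum_id_i(1-c/R_i)_+(R_i+c-2)=0$.

(ii) $\min_{\mathcal A_1}\operatorname{Inc}\le\frac43\min_{\mathcal A}\operatorname{Inc}$.

(iii) The constant $4/3$ cannot be reduced, even for three patches and two layers.

*Proof.* Statement (ii) is proved in the Appendix, and (iii) in Example 4. We prove (i). If all $R_i\le1$, then $\mathcal A=\{0\}$, so assume that some $R_i>1$.

**The case $\bar R\ge2$.** Let $K=1-1/\bar R\ge1/2$ and $\psi(s)=s+(2K-1)s/(1-s)$. For $u\in\mathcal A$, add $2K-1$ times the third relation in (5) to the first. This gives
$$\sum_id_i\psi(u_i)\le\sum_ib_iu_i(2K-u_i)\le K^2\sum_ib_i=\psi(K)\sum_id_i .$$
Since $\psi$ is convex and strictly increasing, $\operatorname{Inc}(u)\le K\sum_id_i$. The constant vector with entries $K$ satisfies (4), so it lies in $\mathcal A_1$.

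**The case $\bar R<2$.** For $c\in[0,1]$, let $w_i=\frac12(1-c/R_i)_+$. Then
$$g_i(w_i)=\tfrac14d_i(1-c/R_i)_+(R_i+c-2).\tag{12}$$
As $c$ increases, $w_i$ is nonincreasing and stays in $[K_i/2,\infty)$, where $g_i$ is strictly decreasing. It decreases strictly when $R_i>1$. So the sum of (12) is strictly increasing in $c$. The sum is negative at $c=0$ and positive at $c=1$. Fix $c$ at its unique root.

We have $g_i'(w_i)\le-(1-c)d_i$, with equality when $w_i>0$. By concavity, every $u\in\mathcal A$ satisfies
$$g_i(u_i)\le g_i(w_i)-(1-c)d_i(u_i-w_i).$$
Summing and using (5) gives $\operatorname{Inc}(u)\le\operatorname{Inc}(w)$.

It remains to show that $w\in\mathcal A_1$. Among patches with $w_i>0$, the value $w_i$ increases strictly with $R_i$, and (12) has the sign of $R_i+c-2$. Since the total is zero, $w$ satisfies (4).

To allow for zero entries, let $v_i=(1-\eta)w_i$ if $w_i>0$, and $v_i=\eta^2$ otherwise. In the first case,
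$$g_i(v_i)=(1-\eta)g_i(w_i)+\eta(1-\eta)b_iw_i^2,$$
and in the second, $g_i(v_i)=O(\eta^2)$. So Lemma 1(a) applies to $v$ for small $\eta$. Letting $\eta\to0$ gives $u\in\mathcal A_1$ with $u\ge w$, and the upper bound forces $u=w$. ∎

**Corollary 1 (*Equal recovery rates*).** Suppose that all $\delta_i$ are equal. Then additional layers do not raise the largest attainable prevalence. They lower the smallest attainable prevalence by a factor of at most $4/3$, and this factor is sharp.

*Proof.* Prevalence and incidence are proportional, and Example 4 has equal recovery rates. ∎

**Remark 1 (*Worst-case mobility*).** The first line of (11) is the endemic state of a perfectly mixed population. So perfect mixing maximizes the incidence when $\bar R\ge2$. In either regime, the construction in Lemma 1 approaches the maximum with one reversible layer on a line graph.

**Remark 2 (*Testing a profile*).** Given $u\in(0,1)^n$, condition (4) is checked by sorting. Condition (3) is a convex feasibility problem in the variables $\phi_e$ and $\phi_ey_e$, since each load is a square divided by a positive linear form.

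## IV. Illustrations and Sharpness

All examples have three patches. We specify $b$, $d$ and, where it matters, $\pi$. The rates are then $\beta_i=b_i/\pi_i$ and $\delta_i=d_i/\pi_i$.

A *pool* is a class in Lemma 1 whose vector $w^\alpha$ is constant, and its *surplus* is $\sum_ih_i^\alpha$. When all classes are pools, Lemma 1(a) asks for nonnegative surpluses and Lemma 1(b) for nonpositive ones. Consider a pool at level $y$. A patch $i$ wholly inside it contributes $g_i(y)$ to the surplus. A share $\zeta$ of patch $i$ contributes between $-\zeta d_iy$ and $\zeta(b_i-d_iy)$.

We also use the following fact about positive $u\in\mathcal A_1$:
$$\text{if patches 1 and 2 are sources, then }u_3\le\min\{u_1,u_2\}.\tag{13}$$
Otherwise the set $\{i:u_i\le\min\{u_1,u_2\}\}$ would consist only of sources, contradicting (4).

**Example 1 (*A profile that needs two layers*).** Let $b=(75,5,5)$ and $d=(10,7,59)$. Pool half of patch 1 with patch 2 at level $0.6$, and the other half with patch 3 at level $0.2$. The surpluses are $3-3=0$ and $11-11=0$. Hence $u=(0.4,0.6,0.2)\in\mathcal A_2$.

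The most infected patch has $R_2=5/7$, so it could not sustain the disease alone. By (4), no single layer can make such a patch strictly the most infected.

**Example 2 (*The factor 2*).** For small $\epsilon>0$, let
$$b=(16\epsilon,\ \epsilon^{-2},\ \epsilon),\qquad d=(8\epsilon,\ (1-\epsilon)\epsilon^{-2},\ 1),\qquad \pi=(\epsilon^2,\epsilon^2,1).$$
Then $\max g_1=g_1(1/4)=\epsilon$ and $K_2=\epsilon$. If a single-layer profile has $u_3>\epsilon$, then (4) with $t=\epsilon$ gives $0\le\epsilon-(1-\epsilon)u_3$. Thus $\max_{\mathcal A_1}\operatorname{Prev}\le\epsilon+O(\epsilon^2)$.

With two layers, pool patch 1 with a share $4\epsilon$ of patch 3 at level $1/4$. Pool patch 2 with the rest of patch 3 at level $y=\epsilon(1-\epsilon)$. Since $g_2(y)=y$, both surpluses are nonnegative. Hence
$$\max_{\mathcal A_2}\operatorname{Prev}\ge\epsilon+(1-4\epsilon)y=2\epsilon-O(\epsilon^2).$$
Letting $\epsilon\to0$ proves Theorem 2(ii).

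**Example 3 (*The unbounded factor*).** For small $\epsilon>0$, let
$$b=(2,2,\epsilon^4),\qquad d=(1,1,2-\epsilon),\qquad\pi=(1,\epsilon,\epsilon).$$
Since $\sum(b_i-d_i)>\epsilon$, we have $0\notin\mathcal A$.

Pool patch 1 with a share $1/(2-\epsilon)$ of patch 3 at level $\epsilon^2$. Pool patch 2 with the rest at level $\epsilon$. The surpluses are at most $-\epsilon^4$ and $\epsilon^4-\epsilon^2$. Hence $0<\min_{\mathcal A_2}\operatorname{Prev}\le3\epsilon^2$.

Now let $u$ be the profile of a single-layer network. If $u_1$ or $u_2$ is at least $1/4$, then $\operatorname{Prev}(u)\ge\epsilon/4$. Otherwise patches 1 and 2 are sources, and (5) and (13) give
$$u_2/2\le g_2(u_2)\le-g_3(u_3)\le2u_3\le2u_1 .$$
By (5), $\epsilon\le\sum b_iu_i\le11u_1$. Thus $\min_{\mathcal A_1}\operatorname{Prev}\ge\epsilon/11$, which proves Theorem 2(iii).

**Example 4 (*The factor 4/3*).** For large $\ell$, let
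$$b=(2\ell,\ 4,\ (\ell+1)\ell^{-4}),\qquad d=\pi=(\ell,\ 2,\ \ell+1).$$
Pool patch 1 with a share $\ell/(\ell+1)$ of patch 3 at level $\ell^{-2}$. Pool patch 2 with the rest at level $y=1/4+1/\ell$. The surpluses are at most $-\ell^{-3}$ and $y(1-4y)+\ell^{-4}<0$. Hence $\min_{\mathcal A_2}\operatorname{Inc}\le3/4+5/\ell$.

Since $\sum(b_i-d_i)>1$, every single-layer network has a profile $u\gg0$. Suppose that $\operatorname{Inc}(u)<1$. Then $u_1<1/\ell$ and $u_2<1/2$, so patches 1 and 2 are sources and $u_3\le u_1$. With $s=2u_2$,
$$s(1-s)=g_2(u_2)=-g_1(u_1)-g_3(u_3)\le u_1+2\ell u_1^2\le3/\ell .$$
So either $s\ge1-6/\ell$ or $s\le6/\ell$. In the first case, $\operatorname{Inc}(u)\ge1-6/\ell$. In the second, all $u_i\le3/\ell$, and (5) gives
$$\operatorname{Inc}(u)=\sum_ib_iu_i(1-u_i)\ge1-3/\ell .$$
Thus $\min_{\mathcal A_1}\operatorname{Inc}\ge1-6/\ell$. Letting $\ell\to\infty$ proves Theorem 3(iii).

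## V. Conclusions

For a fixed census and positive class-independent rates, we described the closures of the sets of endemic profiles attainable under unrestricted mobility. One layer can only carry infection from higher to lower infected fractions, in the sense of (4). With several layers, the attainable profiles are those produced by two-patch commuters together with individuals who stay in place. The resulting gaps between extremal outcomes are exactly $1$ and $4/3$ for incidence, and $2$ and unbounded for prevalence.

We have not treated bounded travel rates or a prescribed travel graph. The sharp factors between $\mathcal A_m$ and $\mathcal A$ for intermediate $m$ also remain open, except for the largest incidence.

## Appendix

### A. Proof of Theorem 3(ii): The bound 4/3

Write $\gamma_i=b_i-d_i$. By continuity and Theorem 1(iii), it suffices to prove $\min_{\mathcal A_1}\operatorname{Inc}\le\frac43\operatorname{Inc}(u)$ for every $u\in(0,1)^n$ that has a commuting plan. The single layer will isolate some patches and mix all the others. To choose these sets, we give patch $i$ the budget $\frac43d_iu_i$ and let each sink pass part of its budget to its sources.

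**Step 1: Isolating a set of patches.** For every $S\subset\{i:R_i>1\}$,
$$\min_{\mathcal A_1}\operatorname{Inc}\le\sum_{i\in S}d_iK_i+\Big(\sum_{i\notin S}\gamma_i\Big)_+ .\tag{14}$$
To see this, take $w_i=K_i$ on $S$. If the complement is nonempty, take $w_i=y$ there, where
$$1>y>y_0:=\Big(\sum_{i\notin S}\gamma_i\Big)_+\Big/\sum_{i\notin S}b_i .$$
Then $g_i(w_i)=0$ on $S$ and $\sum_{i\notin S}g_i(y)\le0$, so Lemma 1(b) applies. Let $y\downarrow y_0$. Since $y_0>0$ implies $\sum_{i\notin S}d_i<\sum_{i\notin S}b_i$, we obtain (14).

**Step 2: Sinks.** For a sink $j$, put
$$D_j=|g_j(u_j)|/u_j=b_ju_j-\gamma_j,\qquad \tau_j=(-\gamma_j)_+/D_j\in[0,1].$$
For $e\ni j$, split $a_e=\phi_e/y_e$ into $a_e'=\tau_ja_e$ and $a_e''=(1-\tau_j)a_e$. Define the payment
$$C_e=\tfrac43y_ea'_e+(\tfrac43-y_e)a''_e\ge0 .$$
We claim that
$$\sum_{e\ni j}a'_e\le(-\gamma_j)_+,\qquad d_j(K_j)_++\sum_{e\ni j}C_e\le\tfrac43d_ju_j .\tag{15}$$

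The first inequality follows from (8). For the second, drop the index $j$. By (3) and (8), $\sum a_ey_e=Du$ and $\sum a_e\le D$. Hence
$$\sum C_e\le\tfrac43\tau Du+(1-\tau)D(\tfrac43-u).$$
If $R\le1$, the right side equals $\frac43(d-b)u+bu(\frac43-u)$, which is at most $\frac43du$. If $R>1$, it equals $b(u-K)(\frac43-u)$. In that case (15) follows from $d=b(1-K)$ and the identity
$$(1-K)(\tfrac43u-K)-(u-K)(\tfrac43-u)=(u-K)^2+\tfrac13K(1-u)\ge0 .$$

**Step 3: Sources.** For a source $i$, let $W_i=\frac43d_iu_i+\sum_{e\ni i}C_e$. We claim that
$$W_i<d_iK_i\quad\Longrightarrow\quad W_i\ge\gamma_i-\sum_{e\ni i}a'_e .\tag{16}$$
Drop the index $i$ and assume that $W<dK$. Recall that $\sum\phi_e=g(u)=bu(K-u)$, and that $u$ and all $y_e$ are less than $\theta$.

Suppose first that $\theta\ge1/2$. Put $\rho=(1-\theta)/\theta=d/(bu)\le1$. Then $1-y_e\ge\rho y_e$, so $C_e\ge\rho\phi_e$. This gives $W\ge du+\rho g(u)=dK$, a contradiction. Hence $\theta<1/2$.

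By the definition of $C_e$,
$$W=\tfrac43bu(1-u)+Z,\qquad Z:=\tfrac13\sum a''_e(4-7y_e)\ge0 .$$
Since $W<dK=bK(1-K)\le b/4$,
$$0\le Z<\tfrac b{12}(1-4u)(3-4u).$$
As $u<1/2$, this forces $u<1/4$. It also gives
$$W-bu=\tfrac13bu(1-4u)+Z\ge\frac{3Z}{3-4u}=\sum a''_e\,\frac{4-7y_e}{3-4u}.\tag{17}$$

On the other hand, $g(u)/u=\gamma-bu$ and $0<1-y_e/\theta\le1-2y_e$. So (9) yields
$$\gamma-\sum a'_e-bu\le\sum a''_e\Big(1-\frac{(y_e/u-1)^2}{1-2y_e}\Big).\tag{18}$$

It remains to compare (17) and (18) term by term. With $y=y_e$ and $s=y/u-1$, the required inequality is
$$\frac{3-4u}{1-2y}\,s^2-7us+(1-3u)\ge0 .$$
This is clear for $s\le0$. For $s>0$, we have $1-2y\le1-2u\le2(1-3u)$ and $3-4u\ge2$. By the arithmetic–geometric mean inequality, the first and last terms then sum to at least $2s$. Since $7u<2$, the inequality holds. This proves (16).

**Step 4: Choosing the isolated set.** Let $T$ be the set of sources with $W_i<d_iK_i$, and let $S=\{i:R_i>1\}\setminus T$. Every patch with $R_j\le1$ is a sink. By (15) and (16),
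$$\sum_{i\notin S}\gamma_i=\sum_{i\in T}\gamma_i-\sum_{j\text{ sink}}(-\gamma_j)_+\le\sum_{i\in T}\Big(\gamma_i-\sum_{e\ni i}a'_e\Big)\le\sum_{i\in T}W_i .$$
The right side is nonnegative. Every source outside $T$ has $d_iK_i\le W_i$, and every patch that is neither a source nor a sink has $K_i=u_i$. Therefore (14) and (15) give
$$\min_{\mathcal A_1}\operatorname{Inc}\le\sum_{i\text{ source}}W_i+\sum_{j\text{ not a source}}d_j(K_j)_+\le\frac43\sum_id_iu_i .\qquad∎$$
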